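# Finite-State Distributed Observers over Time-Varying Graphs: How Small Can a Freshness Index Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freshness indices let a network track an unstable LTI system when its communication graph is strongly connected only jointly, over intervals of unknown length. These indices are unbounded counters. We ask whether one finite automaton per node can replace them for all interval lengths, and how many different tags it must broadcast. For a jointly observable system and $N$ labeled nodes with a common initialization, a single tag with $2N$ values suffices. The errors vanish in finite time without noise, and stay bounded under bounded noise if the intervals are bounded. Our main result is a converse. Suppose that an eigenvector with eigenvalue outside the unit circle is seen by only one node. Then every linear observer switched by deterministic finite automata needs at least $N/2-1$ tags to tolerate bounded noise, regardless of its dimension and memory size. Here, any sender identity read by an automaton counts as part of the tag. The optimal header in this model thus has $\log_2N+O(1)$ bits, whereas one bit suffices if nodes keep unbounded clocks. For scalar systems, we also construct (very large) automata that need only paths leaving the sources. In that setting, with one source, any finite-state rule that forwards a single estimate and tolerates arbitrary initial states needs $2^{N-2}$ tags.

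## I. Introduction

A node that tracks an unstable system through intermittent links must decide whether a neighbor's estimate is better than its own. Mitra, Richards, Bagchi and Sundaram [1] settle this by attaching to each estimate its age, called a *freshness index*, and adopting the youngest estimate available. Their observer needs only joint observability and joint strong connectivity, and allows the connectivity intervals to grow without bound.

The indices must then grow as well. Even for intervals of bounded length, the range of an index depends on the bound. No register of fixed size implements the algorithm for all the networks that it covers. This leads to the question studied here: *can freshness be tracked with finitely many states, chosen without knowing the interval lengths, and if so, how many values must a freshness tag take?*

**Related Work:** For static graphs, distributed observers exist under minimal assumptions [2], [3]. For switching graphs, the observer of [4] uses several exchanges per sample and requires strong connectivity at all times. Recent continuous-time designs admit unstable systems over jointly connected networks [5], [6]. To our knowledge, this literature contains no bound on the discrete side information that an observer needs.

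The closest work is in distributed computing. Bounded time-stamps are known for shared memory [7] and for processes that exchange information in both directions when they meet [8]. Bounded headers suffice for end-to-end communication over unreliable bidirectional links [9], and header lower bounds are known for memoryless relays [10]. In our setting, links are directed, a sender does not know who hears it, and relays have arbitrarily large finite memory. For anonymous dynamic networks, [11] gives finite-state algorithms whose memory depends on the interval length. In [12], anonymous nodes are shown to need $\Omega(\sqrt N)$ states to detect the end of one broadcast. Our converse counts transmitted symbols, allows each node its own program, and does not assume that anything is detected.

We borrow several ideas. Algorithm 1 combines token passing [13] with the sliding-window device of counting modulo twice the window [14]. Freezing nodes for later use comes from covering arguments [15], and duplicating identical nodes comes from [16]. Proposition 1 uses growing time-outs [17]. Section VII uses token rings [13] as heartbeats [18], and a bank of observers as in [19].

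**Contributions:** We first show that one tag with $2N$ values can replace all $N$ counters of [1] (Theorem 1). Finite-time convergence, arbitrary exponential rates and tolerance of bounded noise are retained, under the conditions on the intervals given in Corollary 1.

Our main result is that order $N$ tags are also necessary (Theorem 2). It applies to all linear observers switched by deterministic finite automata, provided that an exponentially growing mode is hidden from most nodes and the automata learn about senders only through their tags. If four nodes that do not see the mode run the same automaton, no finite number of tags suffices (Theorem 3). Finiteness of memory is essential to both results (Proposition 1).

Finally, for scalar systems, we remove the need for return paths and for initialization (Theorem 4). For rules that forward a single estimate, this requires exponentially many tags (Theorem 5). The construction extends to Byzantine nodes (Corollary 3).

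## II. Problem Formulation and Background

**System and Measurement Model:** The nodes $\mathcal V=\{1,\dots,N\}$, $N\ge2$, observe
$$x[k+1]=Ax[k]+w[k],\qquad y_i[k]=C_ix[k]+d_i[k], \tag{1}$$
where $x[k]\in\mathbb R^n$, and $w$ and $d_i$ are noise signals. We assume joint observability, and label the nodes so that nodes $1,\dots,m$ are already jointly observing. One can take $m\le\min\{n,N\}$. Node $i$ has estimate $\hat x_i$ and error $e_i=\hat x_i-x$.

**Communication Network Model:** At step $k$, node $i$ hears its neighbors $\mathcal N_i[k]$ in a directed graph $\mathcal G[k]$. Until Section VII, we assume the following.

**(C)** There are times $0=t_0<t_1<\cdots$ such that the union of the graphs over each interval $[t_q,t_{q+1})$ is strongly connected.

The nodes do not know these times.

**Observer Model:** The next definition separates an observer's discrete bookkeeping from its estimates.

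**Definition 1.** In a *finite-state observer with $L$ tags*, node $i$ runs a deterministic automaton with a finite state set $Q_i$ and a prescribed initial state. Its state $s_i[k]$ determines the tag that it broadcasts, taken from a common alphabet of size $L$. The next state is a function of $s_i[k]$ and the multiset of tags heard. The node also maintains a real vector $\xi_i$, of any finite dimension, with
$$\xi_i[k+1]=\sum_{j\in\mathcal N_i[k]\cup\{i\}}\big(F_{ij}\xi_j[k]+G_{ij}y_j[k]\big),\qquad \hat x_i[k]=E_i\xi_i[k]. \tag{2}$$
The matrices $F_{ij},G_{ij}$ may depend on $\mathcal N_i[k]$ and on the discrete states of $i$ and its neighbors. The matrix $E_i$ may depend on $s_i[k]$.

The automata may differ between nodes and may be designed for the given system. Algorithm 1 of [1] has this form, except that its state sets and alphabet are infinite.

**Definition 2.** An observer is *robust* if all errors are bounded whenever the noise is bounded and (C) holds with intervals of bounded length.

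The error bound may depend on the interval lengths, but the observer may not.

**Background:** We use the successive observability decomposition of [3] in the following form. For $j\le m$, let $W_j$ have full row rank, with kernel equal to the unobservable subspace of $(A,C_j)$. Then $W_jA=\bar A_jW_j$ and $C_j=\bar C_jW_j$, with $(\bar A_j,\bar C_j)$ observable. Node $j$ runs the local observer
$$\eta_j[k+1]=\bar A_j\eta_j[k]+M_j\big(y_j[k]-\bar C_j\eta_j[k]\big), \tag{3}$$
where $\bar A_j-M_j\bar C_j$ is Schur stable. Its error is $\epsilon_j=\eta_j-W_jx$.

Let $\mathcal U_0=\mathbb R^n$ and $\mathcal U_j=\mathcal U_{j-1}\cap\ker W_j$. These subspaces are $A$-invariant, and $\mathcal U_m=\{0\}$. Write $\mathcal U_{j-1}=\mathcal D_j\oplus\mathcal U_j$. Since $W_j$ is injective on $\mathcal D_j$, there is a matrix $K_j$ with range in $\mathcal D_j$ such that $K_jW_j$ is the identity on $\mathcal D_j$. For $j>m$, we set $K_j=0$.

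**Lemma 1.** *A product of factors $A$ and $I-K_jW_j$ is zero if the factors $I-K_1W_1,\dots,I-K_mW_m$ are applied in this order, possibly with others in between.*

*Proof.* The map $K_jW_j$ vanishes on $\mathcal U_l$ for $l\ge j$, and has range in $\mathcal U_l$ for $l<j$. Hence every factor preserves every $\mathcal U_l$. Moreover, $I-K_jW_j$ maps $\mathcal U_{j-1}$ into $\mathcal U_j$. ∎

## III. An Illustrative Example

Let node 1 of three be the only one that measures a scalar unstable process. Suppose that we cap the freshness indices of [1] at some value $M$. Activate the edges
$$1\to2,\qquad 3\to2,\qquad 2\to3,\qquad 3\to1$$
periodically, one at a time, separated by more than $M$ empty steps. Their union is strongly connected, but nodes 2 and 3 both display $M$ whenever they communicate. If ties are rejected, node 3 never adopts an estimate. If ties are accepted, node 2 overwrites its good estimate with that of node 3 and then hands it back. In both cases, node 3 never benefits from a measurement.

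The difficulty is that time keeps passing while a node is cut off. We therefore measure freshness by a counter that cannot advance far without every node's participation. A node that is cut off then stops the counter, and cannot fall arbitrarily far behind it.

## IV. Algorithm

Fix a *schedule* $\pi:\mathbb Z\to\mathcal V$ of period $p$ in which every node occurs. Let $g$ be such that any $g$ consecutive entries contain $1,\dots,m$ as a subsequence. Tags are residues modulo $2p$.

**Algorithm 1** (node $i$, with $s_i[0]=0$ and an arbitrary initial estimate)

1. For $l\in\mathcal N_i[k]\cup\{i\}$, represent $s_l[k]-s_i[k]$ by an integer in $(-p,p]$. *Select* a node $u$ for which this integer is largest, breaking ties by any fixed rule.
2. If $\pi(s_u[k]+1)\neq i$, set $s_i[k+1]=s_u[k]$ and $\hat x_i[k+1]=A\hat x_u[k]$.
3. Otherwise, *take a turn*: set $s_i[k+1]=s_u[k]+1$ and
$$\hat x_i[k+1]=A\big(\hat x_u[k]+K_i(\eta_i[k]-W_i\hat x_u[k])\big). \tag{4}$$

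**Discussion of Algorithm 1:** Each node follows the most advanced counter that it hears. Only the scheduled node may increment the counter, and it adds its own information to the estimate when it does so. Two schedules are useful.

- *Round robin.* Repeat $1,\dots,N$. This uses $2N$ tags, and $g=N+m-1$.
- *Interleaved.* For $m<N$, split the nodes $m+1,\dots,N$ into $\lceil (N-m)/m\rceil$ groups of at most $m$, and put $1,\dots,m$ before each group. This uses fewer than $4N$ tags, and $g=3m-1$.

## V. Performance Guarantees for Algorithm 1

Let $D=(g+1)(N-1)$, and let $\beta\ge1$ bound the norms of $A$, $AK_j$ and $A(I-K_jW_j)$ for all $j$. Neither number depends on the gains $M_j$. The following two results are proved in Appendix A.

**Theorem 1.** *Suppose that (1) is jointly observable and (C) holds. Under Algorithm 1, for every node $i$, every $q$, and every $k\ge t_{q+D}$,*
$$\|e_i[k]\|\le\sum_{t=t_q}^{k-1}\beta^{k-t}\Big(\|w[t]\|+\max_{j\le m}\|\epsilon_j[t]\|\Big). \tag{5}$$

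**Corollary 1.** *Under the same assumptions, the following hold.*

1. *The observer is robust.*
2. *Without noise, deadbeat gains make all errors vanish in finite time. If the intervals have length at most $T$, this takes at most $n+(D+1)T$ steps.*
3. *Without noise, if $t_{q+1}\le\kappa t_q$ for all $q\ge1$, then for every $\rho\in(0,1)$ there are gains, chosen from $\kappa$ and $\rho$, for which all errors are $O(\rho^k)$.*

**Remark 1.** The growth condition in part 3 is implied by that of [1]. For round robin, the time in part 2 exceeds the bound $n+2N(N-1)T$ of [1] by at most $T$. For the interleaved schedule, it is $n+O(mNT)$. The costs of the method are the local observer (3), the schedule, and a possibly larger noise gain, since the selected estimate need not be the youngest.

## VI. How Many Tags Are Necessary?

Fix an eigenvalue $\lambda$ of $A$ with $|\lambda|>1$, and a unit eigenvector $\phi$, possibly complex. Call node $i$ *blind* if $C_i\phi=0$. We say that an observer *fails* if some error is unbounded for some graph sequence satisfying (C) with intervals of equal length, some disturbance with $\sum_k\|w[k]\|\le1$, and zero measurement noise. An observer that fails is not robust.

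**Theorem 2.** *If $b$ nodes are blind, every finite-state observer with fewer than $(b-1)/2$ tags fails.*

Combining this with round robin answers our question up to a factor of $4+o(1)$, or about two bits.

**Corollary 2.** *Suppose that (1) is jointly observable and exactly one node is not blind. The least number $L^*$ of tags of a robust finite-state observer satisfies*
$$N/2-1\le L^*\le2N.$$

The next result shows that the nodes must also be programmed differently.

**Theorem 3.** *Suppose that four blind nodes form two pairs, and that the two nodes in each pair have the same automaton, initial state and tag map. Then the finite-state observer fails, however many tags it uses.*

In [1], all non-source nodes follow the same index rule. With one source and at least four blind nodes, Theorem 3 therefore excludes every capped, wrapped or quantized finite-state version of that rule.

Theorems 2 and 3 are proved in Appendix B. They depend on the memory being finite and the interval lengths being unknown, as the following result, proved in Appendix C, shows.

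**Proposition 1.** *Suppose that (1) is jointly observable, and that the nodes keep unbounded clocks started together. There is a rule with one-bit tags, independent of $T$, with the following property. If (C) holds with intervals of length at most $T$, then (5) holds for all $k\ge26N^2T$, with $t_q$ replaced by $k-26N^2T$. If $T$ is known, the rule can be made finite-state.*

**Remark 2.** The disturbance in Theorem 2 cannot be omitted. Without noise, a single deadbeat source has to deliver its estimate only once, which a one-bit flag achieves. The interval length at which failure occurs depends on the observer and can be very large.

**Remark 3.** The gains in (2) may use the identities of senders, but the automaton sees only their tags. If identities are also supplied to the automaton, Theorem 2 counts them as part of the header. It gives no lower bound on the additional bits needed in that case.

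## VII. Networks without Return Paths

Algorithm 1 relies on every node being heard. As in the resilient setting of [1], we now take a scalar system with $A=a$. The *sources* $\mathcal S=\{i:C_i\ne0\}$ run Luenberger observers, and (C) is weakened as follows.

**(R)** In the union graph of each interval, every node is reachable from $\mathcal S$.

### A. Description of Algorithm 2

Each non-source node $v$ holds two sets of non-source nodes: a route $\mathcal P_v\ni v$ and a barred set $\mathcal B_v$. Sources display empty sets.

A *loop* is a sequence $\gamma=(v_0,\dots,v_r)$ of non-source nodes with $v_r=v_0$, $2\le r\le2N$, and consecutive entries distinct. For each loop and each position $l$, node $v_l$ holds a bit $b_{\gamma,l}$. A node's tag consists of its label and its entire discrete state.

**Algorithm 2** (non-source node $v$; right-hand sides use values at time $k$)

1. If some neighbor $u$ has $v\notin\mathcal P_u\cup\mathcal B_u$, *adopt* from the one with the smallest label: set $\hat x_v\leftarrow a\hat x_u$ and $\mathcal P_v\leftarrow\mathcal P_u\cup\{v\}$. Otherwise, set $\hat x_v\leftarrow a\hat x_v$.
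2. For each position $l\ge1$ held by $v$, if $v_{l-1}$ is a neighbor, set $b_{\gamma,l}\leftarrow b_{\gamma,l-1}$. If $v$ adopted, also set $b_{\gamma,0}\leftarrow1-b_{\gamma,r}$ for each loop starting at $v$.
3. If $v$ adopted, empty $\mathcal B_v$. Otherwise, add to $\mathcal B_v$ the starting node of every loop in which a bit held by $v$ has just changed.

The route prevents an estimate from circulating. The loops let a node that has stopped adopting discover which nodes still adopt, so that it stops overwriting their estimates.

### B. Performance Guarantees for Algorithm 2

The following results are proved in Appendix D.

**Theorem 4.** *For a scalar system under (R), there is a number $D'$, depending only on $N$, with the following property. From any initial discrete states, for $k\ge t_{q+D'}$, Algorithm 2 gives every non-source node an estimate $a^{k-t}\hat x_s[t]$ with $s\in\mathcal S$ and $t_q\le t<k$. Consequently, Corollary 1 holds with (R) and $D'$ in place of (C) and $D$.*

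This is an existence result: the tags have exponentially many bits, and our $D'$ is doubly exponential in $N$. Some increase in tag size is unavoidable. A *forwarding rule* consists of deterministic finite automata, which may read sender identities, and which decide at each step whether a node keeps its single estimate or adopts a neighbor's.

**Theorem 5.** *Let there be one source. Suppose that a forwarding rule eventually eliminates all copies of the initial estimates of non-source nodes, from every initial discrete state, whenever (R) holds with bounded intervals. Then every non-source node uses at least $2^{N-2}$ tags.*

Finally, recall that a graph is *strongly $r$-robust* with respect to $\mathcal S$ if every nonempty set of non-source nodes has a member with at least $r$ neighbors outside the set.

**Corollary 3.** *Consider a scalar system with at most $f$ Byzantine nodes, where receivers know the sender of each message. Suppose that the union graph of each interval is strongly $(2f+1)$-robust with respect to $\mathcal S$. Then finitely many copies of Algorithm 2, combined by a min–max output, give the guarantees of Theorem 4 on the errors of all regular nodes.*

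The resilient algorithm of [1] is far smaller, but uses unbounded indices and $(3f+1)$-robustness.

## VIII. Conclusion

Under joint strong connectivity, labeled nodes can track freshness with finitely many states. When an exponentially growing mode is seen by a single node, the optimal header in our model has $\log_2N+O(1)$ bits. We have not determined the exact number of tags, or the number needed when sender identities are free. For networks without return paths, an exponential gap remains between Theorems 4 and 5.

## Appendix A: Proof of Theorem 1 and Corollary 1

We analyze the algorithm with integer counters $c_i[k]$, starting at zero, where each node selects the largest counter available. Let $c^*[k]=\max_ic_i[k]$. The first part of the next lemma shows that residues modulo $2p$ determine all differences between counters. Since they also determine $\pi$, the integer version makes the same decisions as Algorithm 1.

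**Lemma 2.** *At all times, $c^*-p<c_i\le c^*$. Moreover,*
$$\min_ic_i[t_{q+N-1}]\ge c^*[t_q],\qquad c^*[t_{q+N-1}]\ge c^*[t_q]+1.$$

*Proof.* Counters never decrease. The maximum rises by at most one per step, and reaches a value $c\ge1$ only through a turn of node $\pi(c)$. That node's counter is at least $c$ afterwards. Every node occurs among any $p$ consecutive entries of $\pi$, which proves the first claim when $c^*\ge p$. The claim is trivial otherwise.

Let $c=c^*[t_q]$. Start with the set of nodes that hold $c$ at time $t_q$, and add a node whenever it hears a member. By (C), this set grows in every interval until it equals $\mathcal V$. Hence every node selects a counter of at least $c$ at some step in $[t_q,t_{q+N-1})$. When node $\pi(c+1)$ does so, its counter becomes at least $c+1$. ∎

*Proof of Theorem 1.* Applying Lemma 2 repeatedly gives $c_i[k]\ge c^*[t_q]+g$ for $k\ge t_{q+D}$. Trace the estimate backwards: let $i_k=i$, and let $i_t$ be the node selected by $i_{t+1}$ at step $t$.

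Along this chain, the counter increases by one at each turn and is otherwise constant. It is at most $c^*[t_q]$ at time $t_q$. The chain therefore contains $g$ turns with consecutive counter values, and so contains turns of nodes $1,\dots,m$ in that order.

Write $e[t]=e_{i_t}[t]$. At a turn of node $j\le m$,
$$e[t+1]=A(I-K_jW_j)e[t]+AK_j\epsilon_j[t]-w[t].$$
At every other step, $e[t+1]=Ae[t]-w[t]$. By Lemma 1, the coefficient of $e[t_q]$ in $e[k]$ is zero. Bounding the remaining terms gives (5). ∎

*Proof of Corollary 1.* For large $k$, choose $q$ with $t_{q+D}\le k<t_{q+D+1}$. If the intervals have length at most $T$, the sum in (5) has at most $(D+1)T$ terms. The $\epsilon_j$ are bounded under bounded noise, which proves part 1.

With deadbeat gains and no noise, $\epsilon_j[t]=0$ for $t\ge n$. Applying (5) with the first $t_q\ge n$ proves part 2.

For part 3, we have $t_q\ge\theta k$, where $\theta=\kappa^{-D-1}$. Choose $\mu\in(0,1)$ with $\beta\mu^\theta<\rho$, and gains for which $\epsilon_j[t]=O(\mu^t)$. The right side of (5) is then $O(k\beta^k\mu^{\theta k})=O(\rho^k)$. ∎

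## Appendix B: Proofs of Theorems 2 and 3

The plan is to isolate two blind nodes without any automaton noticing. With few tags, other nodes can be frozen so that they display every tag that the pair should have sent. Each of these nodes has a backup, so they can rejoin the network one at a time. We then connect the pair to the network through messages whose tags it would have heard anyway. Linearity shows that such messages cannot contain the error.

### A. From isolation to instability

A *configuration* is the tuple of all discrete states.

**Lemma 3.** *Let $z,z'$ be blind, and let $\sigma$ be a configuration reachable from the initial one. Suppose that there are four finite graph sequences $R_\alpha$, $\alpha\subseteq\{z,z'\}$, called rounds, of common length $T_0$ with $|\lambda|^{T_0}>3$, such that:*

1. *started at $\sigma$, all four produce the same discrete trajectory, which ends at $\sigma$;*
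2. *$R_\alpha$ is obtained from $R_\emptyset$ by replacing, at one fixed step, the neighbor set of each node in $\alpha$ by a fixed alternative;*
3. *in $R_\emptyset$, nodes $z$ and $z'$ hear only each other;*
4. *for $\alpha\ne\emptyset$, the union graph of $R_\alpha$ is strongly connected.*

*Then the observer fails.*

*Proof.* Without noise, $R_\alpha$ acts on $(x,\xi_1,\dots,\xi_N)$ by a matrix $\Phi_\alpha$. The four rounds have the same one-step matrices except at one step. At that step, the block row of $z$ depends only on whether $z\in\alpha$, that of $z'$ depends only on whether $z'\in\alpha$, and all other rows are fixed. Hence
$$\Phi_\emptyset=\Phi_{\{z\}}+\Phi_{\{z'\}}-\Phi_{\{z,z'\}}. \tag{6}$$

Start from $(\phi,0,\dots,0)$ and apply $R_\emptyset$ a total of $r$ times. Nodes $z,z'$ measure zero and hear only each other, so their real states remain zero. The error at $z$ thus has norm $|\lambda|^{rT_0}$.

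By (6), $\Phi_\emptyset^r$ is a signed sum of $3^r$ products of matrices $\Phi_\alpha$ with $\alpha\neq\emptyset$. Some word of $r$ such rounds therefore gives an error of norm at least $(|\lambda|^{T_0}/3)^r$. Replacing $\phi$ by a suitable $\psi\in\{\operatorname{Re}\phi,\operatorname{Im}\phi\}$ retains at least half of this norm.

Now drive the automata to $\sigma$, and continue in stages $j=1,2,\dots$. Stage $j$ consists of one round $R_{\{z\}}$ followed by such a word, with $r$ so large that $2^{-j-1}(|\lambda|^{T_0}/3)^r\ge j$. Apply the disturbance $\pm2^{-j}\psi$ at the last step of the first round, and no other noise in this stage.

By superposition, the error at $z$ at the end of the stage is $e\pm e'$ with $\|e'\|\ge j$. One of the signs gives norm at least $j$. The disturbance norms sum to at most one. Every interval of a sufficiently large fixed length contains a whole round, so (C) holds with equal intervals. ∎

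### B. Moves

Let $\iota_i$ be the transition of automaton $i$ when it hears nothing. By finiteness, there is $\nu\ge1$ with $\iota_i^{2\nu}=\iota_i^\nu$ for all $i$. Call a state *resting* if it is fixed by $\iota_i^\nu$.

A *move* is a graph with in-degrees at most one, applied for one step and followed by $2\nu-1$ empty graphs. After any move, all states are resting. A resting node that hears nothing during a move ends where it began. In particular, a round that ends in a resting configuration can be lengthened by empty moves, so the requirement $|\lambda|^{T_0}>3$ is no restriction.

A *class* is a set of resting configurations that is closed under moves, and in which any configuration can be reached from any other. Some class is reachable from every configuration. Every class has a closed walk that uses every move from every one of its configurations. We call this a *tour*.

### C. Storing tags

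**Lemma 4.** *Let $\ell_i(t)$, $i\in\mathcal I$, $t\ge0$, be sequences of period $P$ over an alphabet of size $L$. There are disjoint sets $J,Z\subseteq\mathcal I$ with $|Z|\ge|\mathcal I|-2L$, and times $\theta_j$, $j\in J$, with the following properties, where we say that $j$ stores $\ell_j(\theta_j)$.*

*(a) For $j\in J$ and $t\ge\theta_j$, the symbol $\ell_j(t)$ is stored by some $j'\in J$ with $\theta_{j'}\le t$.*

*(b) Every symbol occurring in a sequence $\ell_i$, $i\in J\cup Z$, is stored by two different members of $J$.*

*Proof.* Let $M=(2L+1)P$. An *assignment* is a set $Y\subseteq\mathcal I$ with times $\theta_j\in[0,M)$, $j\in Y$, in which each symbol is stored by at most two members. A pair $(t,\ell)$ is *covered* if two members with times at most $t$ store $\ell$. An assignment is *valid* if $(t,\ell_j(t))$ is covered whenever $j\in Y$ and $\theta_j<t<M$.

The empty assignment is valid. Choose a valid assignment that maximizes $\sum_{j\in Y}(M-\theta_j)$, and put $Z=\mathcal I\setminus Y$. Clearly $|Y|\le2L$.

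We claim that $(t,\ell_i(t))$ is covered for all $i\in Z$ and $t<M$. Otherwise, fix such an $i$ with an uncovered pair, and let $t<M$ be the last time at which its pair is uncovered. Add $i$ to $Y$ with $\theta_i=t$. If two members already stored $\ell_i(t)$, the later one has time greater than $t$, and we remove it.

Every covered pair remains covered. The new assignment is valid by the choice of $t$, and its sum is larger. This contradiction proves the claim.

One of the $2L+1$ periods $[hP,(h+1)P)$ in $[0,M)$ contains no $\theta_j$. Let $J=\{j\in Y:\theta_j<hP\}$. For $i\in J\cup Z$ and $t$ in that period, $(t,\ell_i(t))$ is covered, necessarily by members of $J$. Periodicity gives (b). Property (a) is trivial for $t=\theta_j$, follows from validity for $\theta_j<t<hP$, and follows from (b) for $t\ge hP$. ∎

### D. Proof of Theorem 2

Here $b\ge2L+2$. By joint observability, some node $o$ is not blind. Drive the automata into a class, and consider the *reference execution* that repeats a tour of length $P$ forever. Let $\sigma(t)$ be its configuration before its $t$-th move $H(t)$, and let $\ell_i(t)$ be the tag of node $i$ in $\sigma(t)$. Apply Lemma 4 to the blind nodes, and choose distinct $z,z'\in Z$. By (b), $J$ is nonempty.

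*Simulation.* We imitate the reference execution while some nodes are *parked* and the others are *running*. A parked node hears nothing. We maintain two properties:

- every running node $i$ is in state $\sigma_i(t)$;
- for every parked node $i$, some parked member of $J$ displays $\ell_i(t)$.

To imitate $H(t)$, consider each of its edges $u\to v$ with $v$ running. Keep this edge if $u$ is running. Otherwise, replace $u$ by a parked member of $J$ that displays $\ell_u(t)$. Every running node hears the reference tag and therefore reaches its next reference state. A node parked at time $\theta$ can resume at any time $t\equiv\theta\pmod P$.

*Preparation.* Park each $j\in J$ at time $\theta_j$. Property (a) permits this. From then on, (b) permits us to park any nodes of $Z$, and to let any one member of $J$ run.

Let $X$ be the move with edges $z\to z'$ and $z'\to z$. Iterating $X$ in the class gives a configuration $\sigma^*$ that is fixed by $X^h$ for some $h\ge2$. The tour provides a time $t^*\ge\max_j\theta_j$ at which $\sigma(t^*)=\sigma^*$ and $H(t^*)$ is the single edge $z\to o$. Park $z,z'$ at time $t^*$, and let $\sigma$ be the actual configuration at that moment.

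*First part of a round.* Continue the simulation. In its first move, use $z$ itself as the sender to $o$, which is possible because $z$ displays $\ell_z(t^*)$. For each $j\in J$ in succession, wait until $t\equiv\theta_j\pmod P$, let $j$ run for $P$ moves, and park it again. Then continue until $t\equiv t^*\pmod P$.

The configuration is again $\sigma$, and $z,z'$ have heard nothing. Every other node has run for a whole period together with $o$. Since the tour contains all moves, each of these nodes other than $o$ has had an edge to $o$ and an edge from $o$.

*Second part of a round.* Apply $X$ a total of $h$ times. This affects only $z,z'$ and restores $\sigma$. The two parts together form $R_\emptyset$.

To obtain $R_\alpha$, modify the first copy of $X$. Each node in $\alpha$ hears a member of $J$ that displays its partner's tag, in place of the partner. Such a member exists by (b), and the discrete trajectory is unchanged.

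For $\alpha\ne\emptyset$, the union graph connects $\mathcal V\setminus\{z,z'\}$ strongly. It also contains both edges between $z$ and $z'$ (as $h\ge2$), the edge $z\to o$, and an edge from $J$ into the pair. It is therefore strongly connected, and Lemma 3 applies. ∎

### E. Proof of Theorem 3

Let the pairs of identical nodes be $\{j,z\}$ and $\{j',z'\}$, and let $o$ be a node that is not blind. Consider moves and classes on $\mathcal V\setminus\{z,z'\}$. Drive these nodes to a configuration $\sigma^*$ that belongs to a class and is fixed by $h\ge2$ exchanges between $j$ and $j'$. While doing so, give $z$ the same neighbor as $j$, and $z'$ the same neighbor as $j'$. The nodes in each pair then end in the same state.

In the first part of a round, $z,z'$ hear nothing. The other nodes traverse twice a tour that starts at $\sigma^*$ with the move $j\to o$. In the very first move, $z$ replaces $j$ as the sender.

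In the second part, $z,z'$ perform $h$ exchanges and return to their states. For the first exchange, the alternative senders are $j'$ for $z$ and $j$ for $z'$, and these display the required tags. All the conditions of Lemma 3 hold as before. ∎

## Appendix C: Proof of Proposition 1

At *level* $r$, time is divided into frames of length $\Delta_r=N2^r$, starting at multiples of $\Delta_r$. Each frame has $N$ slots of length $2^r$. All nodes start active at level 0.

In slot $j$, node $j$, if active, displays 1 and selects its own estimate. Every other active node displays 0 until it first hears a 1. It then selects that sender's estimate, and displays 1 for the rest of the slot. At all other steps, it selects its own estimate. Node $j$ applies (4) to its selected estimate at the step preceding its slot. All other updates multiply the selected estimate by $A$.

A frame *succeeds* for a node if it hears a 1 in every slot but its own. If a frame ending at time $t$ does not succeed, and is not the node's first frame at that level, the node *quits*. It displays 0 and runs open-loop until the first multiple of $\Delta_{r+1}$ that is at least $t+\Delta_r$. It then becomes active at level $r+1$.

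We show by induction that all nodes enter level $r$ at time $a_r$ or $a_r+\Delta_r$, where $a_r$ is the earliest entry, and that no lower level is active from $a_r$ on. Let $t\ge a_r+2\Delta_r$ be the first quitting time at level $r$. During the next frame, no node is yet at level $r+1$, and nobody displays 1 in the quitter's slot. All remaining nodes therefore quit at $t+\Delta_r$. The entry times at level $r+1$ are thus equal or consecutive multiples of $\Delta_{r+1}$, with $t+\Delta_r\le a_{r+1}\le t+2\Delta_r$. This completes the induction.

Call a frame *good* if it succeeds for every node and is not any node's first at that level. All frames between $a_r+2\Delta_r$ and $t-\Delta_r$ are good. Hence level $r$ contributes at most $5\Delta_r$ steps outside good frames. The same holds if nobody ever quits level $r$.

Let $r^*$ be the least level with $2^{r^*}\ge NT$, and put $\Delta=\Delta_{r^*}<2N^2T$. A slot at this level contains $N-1$ whole intervals. Every frame in which all nodes are active then succeeds, so nobody quits level $r^*$.

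In total, fewer than $10\Delta$ steps lie outside good frames. Every window of $12\Delta$ steps therefore contains a whole good frame. At the end of slot $j$ of such a frame, every estimate descends from the correction made by node $j$ just before that slot. Every chain of selections over $13\Delta$ steps thus contains turns of $1,\dots,m$ in order, and the proof of Theorem 1 gives the bound.

If $T$ is known, start at level $r^*$ and keep the clock modulo $\Delta$. ∎

## Appendix D: Proofs for Section VII

*Proof of Theorem 4.* We first show that every non-source node adopts infinitely often. Call such a node *live* if it does, and *dead* otherwise. Let $\mathcal G_\infty$ consist of the edges that occur infinitely often. Eventually only these edges occur, so (R) implies that every node is reachable from $\mathcal S$ in $\mathcal G_\infty$.

If a loop starts at a dead node, its first bit is eventually constant, and hence so is each later bit. Live nodes empty their barred sets infinitely often. Thus, eventually, no live node bars a dead node.

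If a loop lies in $\mathcal G_\infty$ and starts at a live node, each of its bits changes infinitely often. Otherwise, going around the loop shows that all its bits are eventually constant, with $b_{\gamma,0}=\dots=b_{\gamma,r}$ and $b_{\gamma,0}=1-b_{\gamma,r}$, which is impossible. Any two nodes in a strongly connected component of $\mathcal G_\infty-\mathcal S$ lie on a loop starting at either one. So each dead node eventually bars, permanently, all live nodes of its component.

Suppose that dead nodes exist. Choose a component $\mathcal K$ containing one, such that no other component with a path to $\mathcal K$ contains one. Let $U$ consist of the sources and the live nodes that have a path to $\mathcal K$ in $\mathcal G_\infty-\mathcal S$, including those in $\mathcal K$.

A dead in-neighbor of a non-source node $u\in U$ lies in $\mathcal K$. This forces $u\in\mathcal K$, so that neighbor eventually bars $u$. Hence nodes of $U$ eventually adopt only from $U$.

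Consider the routes held in $U$ that contain a dead node. Each adoption lengthens the route being copied. The least size of these routes therefore increases whenever all non-source nodes of $U$ have adopted once more. Sizes are at most $N$, so these routes disappear.

Now take a path in $\mathcal G_\infty$ from $\mathcal S$ to a dead node of $\mathcal K$ that contains no further source. Its first dead node $v$ has a predecessor $u\in U$. Eventually $v\notin\mathcal P_u\cup\mathcal B_u$, so $v$ adopts whenever this edge occurs. This is a contradiction, and all non-source nodes are live.

Next, mark the estimates of all non-source nodes at time $t_q$, and let marks be copied with estimates. The same argument on least route sizes shows that the marks eventually disappear.

Let $D'$ be an upper bound, depending only on $N$, on the number of pairs consisting of a configuration and a set of marked nodes. If marks survived until $t_{q+D'}$, the same pair would occur at two interval boundaries. Repeating the graphs between them would preserve marks forever while satisfying (R), which is impossible.

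This proves the stated form of the estimates. It implies (5), with the source errors in place of the $\epsilon_j$, and the proof of Corollary 1 applies. ∎

*Proof of Theorem 5.* Let node 1 be the source, and fix a non-source node $u$. We use the moves of Appendix B. A non-source node $v\ne u$ *can refuse* a tag $\ell$ if it has a resting state from which it never adopts under repeated moves $u\to v$ in which $u$ displays $\ell$.

For each set $Y$ of non-source nodes containing $u$, choose a class $\mathcal C_Y$ for the nodes $Y\cup\{1\}$, allowing only moves on those nodes.

First, no non-source node $v\notin Y$ can refuse a tag that $u$ displays in $\mathcal C_Y$. Otherwise, start $v$ in a refusing state and repeat a tour of $\mathcal C_Y$. Once per tour, apply $u\to v$ while $u$ displays that tag, and let the source send to all other nodes outside $Y$. Then (R) holds with bounded intervals, and $v$ keeps its initial estimate forever.

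Second, in some configuration of $\mathcal C_Y$, every $v\in Y\setminus\{u\}$ can refuse the tag of $u$. Suppose not. Start in $\mathcal C_Y$, mark the estimate of $u$, and repeat the following steps.

1. Choose $v\in Y\setminus\{u\}$ that cannot refuse the current tag of $u$.
2. Apply $1\to v$, and then $u\to v$ until $v$ adopts. This takes at most $|Q_v|$ moves.
3. Let $v$ send to all other nodes of $Y$, and let the source send to all non-source nodes outside $Y$.

The configuration of $Y\cup\{1\}$ stays in $\mathcal C_Y$, and (R) holds with bounded intervals. Node $u$ hears only marked estimates, so it stays marked forever, a contradiction.

Thus $u$ has a tag that can be refused by exactly the nodes of $Y\setminus\{u\}$. The $2^{N-2}$ choices of $Y$ give distinct tags. ∎

*Proof of Corollary 3.* For each $\mathcal F\subseteq\mathcal V$ with $|\mathcal F|\le2f$, run a copy of Algorithm 2 on $\mathcal V\setminus\mathcal F$, discarding messages from $\mathcal F$. Denote its estimates by $\hat x_i^{\mathcal F}$.

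Each copy satisfies (R). Otherwise, in some interval, the set of its nodes that are unreachable from $\mathcal S\setminus\mathcal F$ would be nonempty. One member would have $2f+1$ neighbors outside that set. At least one of them would lie outside $\mathcal F$ and be reachable, a contradiction.

Regular sources use their own observers. A regular non-source node $i$ outputs
$$\hat x_i=\min_{\mathcal F}\max_{\mathcal F'}\hat x_i^{\mathcal F\cup\mathcal F'},$$
where $\mathcal F,\mathcal F'$ range over the subsets of $\mathcal V\setminus\{i\}$ of size at most $f$. If $\mathcal A$ is the set of Byzantine nodes, then
$$\min_{\mathcal F}\hat x_i^{\mathcal F\cup\mathcal A}\le\hat x_i\le\max_{\mathcal F'}\hat x_i^{\mathcal A\cup\mathcal F'}.$$
The copies in both bounds contain only regular nodes, so Theorem 4 applies to them. ∎
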